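# WHERE DIVERSITY COLLAPSE LANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which reasoning trace a policy collapses onto when the correct traces form a continuum. We answer this in the continuum-armed bandit of *Assessing Diversity Collapse in Reasoning*, for features on a smooth, positively curved convex surface and for every constant learning rate. Under REINFORCE there is no such trace. Diversity decays like $T^{-1/3}$, while the peak of the policy wanders through the entire correct region forever. Its returns to the boundary cost $\Theta(\sqrt{T/\log T})$ incorrect rollouts. For unit-norm embeddings, the peak converges to a reflected Brownian motion in logarithmic time, and we find the leading constant of the error count. It is proportional to the perimeter of the correct region divided by its volume, and it does not depend on the learning rate or the base model. In contrast, GRPO keeps diversity $\Theta(1/\log T)$ and makes $\Theta(\log T)$ errors. For unit-norm embeddings and a convex correct region, it converges to the trace farthest from any error. Finally, we derive consequences for Pass@k.

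## 1 INTRODUCTION

Finetuning a reasoning model often concentrates its probability on a single trace, which limits the benefit of repeated sampling. Anonymous (n.d.) study this *diversity collapse* in bandits with many equally good arms. Since the number of correct traces can be enormous, their Appendix D.3.2 introduces a continuum of arms, a log-linear policy and a binary reward. Using a diffusion approximation around a nearly uniform policy, they argue that REINFORCE concentrates on a small part of the correct region with non-negligible probability. Their analysis ends when this concentration first occurs.

In this paper, we ask what happens next: **where does the collapsed policy land, and does its location affect accuracy?** The question is specific to the continuous model, where a narrow policy can slide from one correct trace to another and where correct traces border on incorrect ones.

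We analyze the exact discrete-time algorithms, from any initialization and without a small learning rate. The answer differs from the finite-armed theory. There, a small enough learning rate gives REINFORCE polylogarithmic regret, even with tied optimal arms (Lattimore, 2026). Here, every constant learning rate gives regret of order $\sqrt{T/\log T}$, although rewards are deterministic and the reward gap is one. The group baseline of GRPO reduces this to $\log T$. To our knowledge, these are the first sharp long-run laws for either algorithm on a continuum of optimal actions. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 A CONTINUUM OF CORRECT TRACES

**Traces and policies.** We assume that the features of the traces lie on a smooth closed convex hypersurface in $\mathbb R^{m+1}$ with everywhere positive curvature, where $m\ge1$. We label each trace by the outer unit normal $x$ at its feature vector $\Phi(x)$. Thus $x$ ranges over the unit sphere $S$.

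The correct traces form a connected open smooth domain $G\subset S$ with nonempty boundary, and $B=S\setminus G$. The base model is a finite measure $w$ on $S$. It has a continuous positive density near $\bar G$ and is arbitrary elsewhere. The policy with weights $v$ is

$$p_v(dx)\propto e^{v\cdot\Phi(x)}\,w(dx).$$

Two examples are the following.

1. **Gaussian policies.** Take arms $a\in[0,1]$, features $(a,a^2)$, and a correct interval with endpoints in $(0,1)$. Extend the parabolic arc to a closed convex curve, and give the added part zero mass.
2. **Unit embeddings.** Take $\Phi(x)=x$, so that logits are proportional to cosine similarities. For $m=1$, these are arms $a\in[0,1]$ with features $(\cos2\pi a,\sin2\pi a)$.

We write $R=|v|$ and call $u=v/R$ the *peak*, since it is the trace with the largest logit. The error rate is $\varepsilon(v)=p_v(B)$. We measure diversity by

$$\mathrm{Div}(v)=\operatorname{tr}\operatorname{Cov}_{p_v}\Phi .$$

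For unit embeddings, this is one minus the expected cosine similarity of two rollouts, the statistic that the source paper uses for semantic diversity.

**Algorithms.** Fix any $\eta>0$ and any $v_0$, and let $\mu(v)=\mathbb E_{p_v}\Phi$. REINFORCE (Williams, 1992) samples $X_t\sim p_{v_t}$ and sets

$$v_{t+1}=v_t+\eta\,\mathbf 1_G(X_t)\big(\Phi(X_t)-\mu(v_t)\big).$$

GRPO (Shao et al., 2024), in the unregularized form used by the source paper, samples $N\ge2$ rollouts. It standardizes their rewards within the group and averages the corresponding updates. If $j$ rollouts are correct, this gives

$$v_{t+1}=v_t+\eta\,\frac{\sqrt{j(N-j)}}{N}\,(\bar\Phi_G-\bar\Phi_B),\tag{1}$$

where the bars denote means over the correct and incorrect rollouts (see also Bay & Yearick, 2026). There is no update when $j\in\{0,N\}$.

For either algorithm, $M_T$ is the number of incorrect rollouts in the first $T$ steps. This is the regret.

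## 3 REINFORCE COLLAPSES WITHOUT SETTLING

**Theorem 3.1 (Wandering Collapse).** *Under REINFORCE:*

1. *Almost surely, $\varepsilon(v_T)\to0$, $R_T=\Theta(T^{1/3})$ and $\mathrm{Div}(v_T)=\Theta(T^{-1/3})$.*
2. *Almost surely, the set of limit points of $(u_t)$ is all of $\bar G$.*
3. *$M_T=\Theta(\sqrt{T/\log T})$, both in expectation and in probability.*

Part 3 shows that the exponential decay of the error rate stated in Theorem D.11 of the source paper does not hold in the long run. For unit embeddings we can say much more. Let $|G|$ be the volume of $G$ and $|\partial G|$ its perimeter, which equals $2$ when $m=1$.

**Theorem 3.2 (Perimeter Law).** *Under REINFORCE with unit embeddings:*

1. *The process $(u_{\lfloor Te^s\rfloor})_{s\in\mathbb R}$ converges in law, uniformly on compact intervals, to stationary Brownian motion in $\bar G$ with normal reflection and generator $\frac1{3m}\Delta$. In particular, $u_T$ is asymptotically uniform on $G$.*
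2. *Almost surely, $\frac1{\log T}\sum_{t=1}^T\frac1t\,p_{v_t}$ converges weakly to the uniform distribution on $G$.*
3. *The expected number of errors satisfies*

$$\boxed{\;\mathbb E M_T\sim\frac{|\partial G|}{|G|}\sqrt{\frac{T}{m\log T}}\;}\tag{2}$$

None of these limits depends on $\eta$, $v_0$ or $w$. For arms in $[0,1]$ with circular features and a correct interval of length $\ell$, the constant in (2) is $1/(\pi\ell)$.

**Why does the learning rate cancel?** The intuition is as follows. A correct rollout moves $v$ sideways by about $\eta/\sqrt R$. Sideways steps lengthen $v$, which gives $R^3\approx\frac32m\eta^2t$. They also move the peak, with variance $\eta^2/R^3\approx2/(3mt)$ in each direction. A smaller learning rate leaves a wider policy, and the extra sampling noise exactly offsets the smaller step.

Only errors push the peak back from $\partial G$. This push overcomes the noise at about $\sqrt{2\log R}$ standard deviations from the boundary, which produces the logarithm in (2).

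## 4 GRPO MOVES AWAY FROM THE BOUNDARY

GRPO does not update on a group of correct rollouts, so the noise that drives Section 3 is absent.

**Theorem 4.1 (Interior Collapse).** *Under GRPO with any $N\ge2$, almost surely*

$$R_T=\Theta(\log T),\qquad \mathrm{Div}(v_T)=\Theta(1/\log T),\qquad M_T=\Theta(\log T),$$

*and $\liminf_t\operatorname{dist}(u_t,B)>0$. For unit embeddings, if the cone over $G$ is convex, then $u_t$ converges almost surely to the point of $G$ farthest from $B$.*

In the long run, GRPO is therefore both more diverse and less error-prone than REINFORCE, even with two rollouts per group.

## 5 PASS@K AND WEIGHT INTERPOLATION

Suppose that a stricter test-time verifier accepts only a set $U\subset G$. Assume that $\partial U$ has zero volume, and put $\theta=|U|/|G|$.

**Corollary 5.1.** *Consider REINFORCE with unit embeddings. Fix $k$, $a>0$, $b\in\mathbb R$ and a time $t_0$.*

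1. *The probability that a rollout from the weights $av_T+bv_{t_0}$ lies in $U$ converges in law to a Bernoulli$(\theta)$ variable. Hence expected Pass@k tends to $\theta$.*
2. *Draw one rollout from each checkpoint $\lfloor T/K^i\rfloor$, for $0\le i<k$. As $T\to\infty$ and then $K\to\infty$, expected Pass@k tends to $1-(1-\theta)^k$.*

Part 1 is the extreme form of the bimodal confidence observed in the source paper. It covers any fixed temperature applied to the weights, and interpolation with a fixed early checkpoint. Part 2 shows that sampling across checkpoints recovers the Pass@k of a policy that is uniform over all correct traces.

## 6 CONCLUSION

Collapse and convergence are different events. Under REINFORCE, each late checkpoint is concentrated near one trace, yet the run keeps visiting all correct traces and keeps making errors at their boundary. GRPO collapses far more slowly and stays in the interior. Our results are asymptotic and concern one prompt with fixed, positively curved features. Features that allow several competing peaks, and features that are learned, remain open.

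## REFERENCES

Anonymous. Assessing diversity collapse in reasoning. Manuscript under review, n.d.

D. Baudry et al. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

Y. Y. Bay and K. A. Yearick. GRPO, Dr. GRPO, and DAPO are three operations on one number: The group-standard-deviation identity. arXiv:2607.00152, 2026.

W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. arXiv:2008.13773, 2020.

X. Dang, C. Baek, K. Wen, Z. Kolter, and A. Raghunathan. Weight ensembling improves reasoning in language models. arXiv:2504.10478, 2025.

Y. Huang et al. A distribution-matching perspective on LLM training algorithms. arXiv:2610.33740, 2026.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

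N. Kumar, E. Areyan Viqueira, and A. Greenwald. Zero collapse: A failure mode of policy gradient methods in discontinuous reward environments. arXiv:2605.30896, 2026.

T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

A. Lochab, B. Li, and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.

M. Menshikov, S. Popov, and A. Wade. *Non-homogeneous Random Walks*. Cambridge University Press, 2017.

S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

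A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

D. W. Stroock and S. R. S. Varadhan. Diffusion processes with boundary conditions. *Communications on Pure and Applied Mathematics*, 1971.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A LITERATURE REVIEW

### A.1 Policy Gradient with a Constant Learning Rate

For finitely many actions, Robertson et al. (2025) prove that REINFORCE reaches optimal value at any learning rate, allowing ties. Lattimore (2026) proves polylogarithmic regret for small, horizon-dependent learning rates. Baudry et al. (2025) give instances with polynomial regret above a learning rate threshold. In Theorem 3.1 there is no such threshold.

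Chung et al. (2020) show that baselines affect convergence as well as variance. The closest empirical work is Kumar et al. (2026). They observe repeated falls off a reward discontinuity, which a baseline reduces. Our theorems count such errors in a model with a flat reward plateau. The logarithmic growth and limiting direction in Theorem 4.1 parallel the margin maximization of Soudry et al. (2018).

### A.2 Collapse Under Self-Generated Data

Dang et al. (2025), Sinha et al. (2026) and Lochab et al. (2026) study collapse among finitely many outcomes. Huang et al. (2026) note that score updates on a model's own samples make its weights a martingale. Jangjoo et al. (2025) refit exponential families to their own samples by maximum likelihood. There the mean parameter is a martingale, and it converges when the features are bounded. In Theorem 3.1 it does not converge. Li et al. (2022) derive a diffusion for SGD along a manifold of minimizers as the learning rate vanishes. Our limit keeps the learning rate fixed and has a reflecting boundary.

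The proofs use Lyapunov functions in the style of Menshikov et al. (2017) and the martingale approach to reflection of Stroock & Varadhan (1971).

## B THE POLICY AT LARGE WEIGHT NORM

### B.1 Setting and Notation

Positive constants $c,C$ may depend on all fixed parameters. Unless stated otherwise, $o(1)$ is uniform in $u$ as $R\to\infty$. Gradients of functions on $S$ are tangential.

Let $H(u)=d\Phi_u$. It is symmetric and positive definite on $u^\perp$, and we set $H(u)u=0$. Define

$$\Gamma(u,x)=u\cdot(\Phi(u)-\Phi(x))=\tfrac12(x-u)^\top H(u)(x-u)+O(|x-u|^3).$$

Then $\Gamma\asymp|x-u|^2$. The gradient of $\Gamma(u,\cdot)$ vanishes only at $\pm u$, so $u$ is its only local minimum.

Choose a smooth $\delta:S\to\mathbb R$ with $G=\{\delta>0\}$ and $\partial G=\{\delta=0\}$, normalized so that $\nabla\delta^\top H^{-1}\nabla\delta=1$ on $\partial G$. Let $\delta_0>0$ be small. Let $\chi$ be smooth, odd and nondecreasing, equal to the identity on $[0,\delta_0]$ and constant on $[2\delta_0,\infty)$. Put $h=\chi\circ\delta$. Evaluating functions on $S$ at $u$, we write

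$$z=\sqrt R\,\delta,\qquad y=Rh,\qquad n_a=\nabla h+ahu,$$

$$\sigma=|\delta|+R^{-1/2},\qquad \sigma_-=\delta^-+R^{-1/2}.$$

Superscripts $\pm$ denote positive and negative parts. The function $y(v)$ is Lipschitz, with gradient $n_1$ and Hessian $O(1/R)$.

For $X\sim p_v$, let $J=1-\varepsilon$, $\xi=\Phi(X)-\mu$ and $D=\mathbb E[\Phi\mid G]-\mathbb E[\Phi\mid B]$. Then $\mathbb E[\xi\mid G]=\varepsilon D$.

### B.2 Laplace Estimates

**Lemma B.1 (Shape of the Policy).** *For small $\delta_0$, there is a constant $z_0$ such that the following hold for large $R$.*

1. *If $\delta\ge-2\delta_0$, then $\mathbb E|X-u|^k\le C_kR^{-k/2}$ and $R\operatorname{Cov}\Phi=H+o(1)$. For every $u$, $\mathbb E[|\xi|^2\mid G]\le C\sigma_-^2$, and $\mathbb E[|X-u|^2\mid A]\le C\sigma^2$ for $A\in\{G,B\}$. In particular, $|D|\le C\sigma$.*
2. *$J\ge ce^{-C(z^-)^2}$ and $ce^{-C(z^+)^2}\le\varepsilon\le Ce^{-c(z^+)^2}$. Moreover, $-\log\varepsilon\sim z^2/2$ as $z\to\infty$ and $\delta\to0$.*
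3. *$D=|\delta|(\nabla\delta+o(1))$ as $|z|\to\infty$ and $\delta\to0$. If $|z|\ge z_0$, then $c\delta^2\le\operatorname{sign}(\delta)\,u\cdot D\le C\delta^2$.*
4. *$n_a\cdot D\ge c\sigma$ for every $u$ and every $a\in[\frac12,2]$.*
5. *For each $\delta_1>0$, there is $c_1>0$ such that $\Pr(n_1\cdot\xi\ge c_1\mid G)\to1$ uniformly on $\{\delta\le-\delta_1\}$.*

*Proof.* **Step 1: Concentration.** For $A\in\{S,G,B\}$, put

$$\Gamma_A=\inf_A\Gamma(u,\cdot),\qquad z_A=\sqrt{2R\Gamma_A},\qquad \mathcal E=R(\Gamma-\Gamma_A).$$

Note that $z_A\asymp\sqrt R\operatorname{dist}(u,A)$. Suppose that $A=G$ or $\delta\ge-2\delta_0$. A minimizer over $\bar A$ is either $u$ or a point of $\partial G$, so $w$ has positive density around it.

The gradient of $\Gamma(u,\cdot)$ is $O(|x-u|)$. Hence $\mathcal E\le C$ on the ball of radius $R^{-1/2}/(1+z_A)$ around the minimizer, and $A$ fills a fixed fraction of this ball. In the other direction, $w(A\cap\{\mathcal E\le s\})\le C((z_A^2+s)/R)^{m/2}$. Therefore

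$$c(1+z_A)^{-m}\le R^{m/2}\!\int_Ae^{-\mathcal E}dw\le R^{m/2}\!\int_Ae^{-\mathcal E/2}dw\le C(1+z_A)^m,$$

and so

$$\mathbb E[e^{\mathcal E/2}\mid A]\le C(1+z_A)^{2m}.\tag{3}$$

Since $R|X-u|^2\le C(z_A^2+\mathcal E)$, this gives the moment bounds in part 1. The conditional ones are trivial when $\delta<-2\delta_0$. By dominated convergence, $\sqrt R(X-u)$ is asymptotically $\mathcal N(0,H^{-1})$ on $u^\perp$, which gives the covariance.

For $\delta\ge-2\delta_0$, the same integral bounds give

$$-\log p_v(A)=z_A^2/2+O(\log(2+z_A)).\tag{4}$$

For every $u$, we also have $J\ge ce^{-CR}$, since $\Gamma$ is bounded.

**Step 2: Peaks far from $G$.** Suppose that $\delta\le-\delta_1$. No point of $\bar G$ is a local maximum of $u\cdot\Phi$. By compactness, a set of $w$-measure at least $c$ satisfies $u\cdot\Phi\ge\max_{\bar G}u\cdot\Phi+3c$. Thus $p_v$ puts exponentially small mass below the level $\max_{\bar G}u\cdot\Phi+2c$. Consequently,

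$$J=o(1),\qquad u\cdot\xi\le-c\ \text{ whenever }X\in G,\qquad u\cdot D\le-c.\tag{5}$$

**Step 3: Peaks near $\partial G$.** Let $\delta\ne0$, and let $A$ be whichever of $G,B$ does not contain $u$. Rescale around $u$ by $1/|\delta|$. As $\delta\to0$, minimizing $\Gamma$ over $A$ becomes minimizing a positive definite quadratic form over a half-space. Its unique minimizer corresponds to $x-u=-\delta H^{-1}\nabla\delta$. Thus $\Gamma_A\sim\delta^2/2$, which with (4) and (5) proves part 2.

Uniqueness also shows that for each $\gamma>0$ there is $\gamma'>0$ such that

$$|\delta|\le\gamma',\quad x\in A,\quad\Gamma(u,x)\le\Gamma_A+\gamma'\delta^2
\quad\Longrightarrow\quad|\Phi(u)-\Phi(x)-\delta\nabla\delta|\le\gamma|\delta|.\tag{6}$$

By (3), the condition on $\Gamma$ fails with conditional probability at most $C(1+|z|)^{2m}e^{-\gamma'z^2/2}$. Conditionally on the region containing $u$, we have $X-u=O(R^{-1/2})$ in $L^2$. Together with part 1 and Cauchy–Schwarz, this proves the asymptotic for $D$.

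The bounds on $u\cdot D=\mathbb E[\Gamma\mid B]-\mathbb E[\Gamma\mid G]$ follow from Step 1 and (5). This proves part 3.

**Step 4: Inward drift.** Fix $\delta_0$ so small that (6) applies throughout $|\delta|\le2\delta_0$ with $\gamma\le|\nabla\delta|/4$. In this range, $\nabla\delta\cdot D\ge c|\delta|$ once $|z|\ge z_0$. So for $|z|\ge z_0$, both terms of

$$n_a\cdot D=\chi'(\delta)\,\nabla\delta\cdot D+ah\,u\cdot D$$

are nonnegative. The first is at least $c|\delta|$ if $|\delta|\le\delta_0$, and the second is at least $c$ otherwise.

For $|z|\le z_0$, the second term is $O(1/R)$. In the Gaussian limit of Step 1, $G$ becomes the half-space $\{\zeta:z+\nabla\delta\cdot\zeta>0\}$. With $Z$ standard normal,

$$\sqrt R\,D=\big(\mathbb E[Z\mid Z>-z]-\mathbb E[Z\mid Z\le-z]\big)\nabla\delta+o(1).$$

This proves part 4.

For part 5, write $n_1\cdot\xi=\chi'\nabla\delta\cdot\xi+h\,u\cdot\xi$. The second term is at least $c_1$ by (5). Where $\chi'\neq0$ we have $\mu=\Phi(u)+o(1)$, so by (6) the first term is nonnegative with conditional probability tending to one. □

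## C ANALYSIS OF REINFORCE

**Overview.** We first confine the peak to $G$ and determine the growth of $R$. We then relate errors to the total push from the boundary, and compute that push with a test function.

### C.1 One-Step Drift and Confinement

Write $\mathcal LF(v)=\mathbb E[F(v_{t+1})-F(v_t)\mid v_t=v]$. Fix $\kappa\in(0,\frac12)$ and define

$$z_1=\sqrt{2(1-\kappa)\log R},\qquad z_2=\sqrt{2(1+\kappa)\log R},\qquad\mathcal I=\{R\ge2,\ z>z_1\}.$$

Let $\tau=\operatorname{tr}H$ and $\mathcal Ag=\operatorname{tr}(H\nabla^2g)$, using the spherical Hessian. The *boundary push* is

$$q=\varepsilon z\,\mathbf 1\{0<\delta\le R^{-1/3}\}.$$

**Lemma C.1 (Drift Expansion).** *For $\alpha\in\mathbb R$ and smooth $g:S\to\mathbb R$, uniformly on $\mathcal I$,*

$$\mathcal L(R^\alpha g)=\eta R^{\alpha-3/2}q\,\big(\nabla\delta\cdot\nabla g+o(1)\big)+\frac{\eta^2}2R^{\alpha-3}\big(\mathcal Ag+\alpha\tau g+o(1)\big).\tag{7}$$

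*For $g=1$, the first bracket is $\alpha$ times a number in $[0,CR^{-1/3}]$. The conditional variance of the increment is $O(R^{2\alpha-3})$, and it is $O(R^{2\alpha-4})$ for $g=1$.*

*Proof.* Apply Taylor's formula to the bounded step $\eta\mathbf 1_G\xi$. The first-order term has mean $\eta R^{\alpha-1}J\varepsilon\,(\alpha gu+\nabla g)\cdot D$. If $\delta>R^{-1/3}$, then $\varepsilon$ is smaller than every power of $R$. Otherwise, Lemma B.1(3) gives the first term of (7) and the statement for $g=1$.

Since $\varepsilon\to0$ on $\mathcal I$, Lemma B.1(1) gives $\mathbb E[\mathbf 1_G\xi\xi^\top]=(H+o(1))/R$. On $u^\perp$, the Hessian of $R^\alpha g$ is $R^{\alpha-2}(\nabla^2g+\alpha gI)$. This gives the second term, and the remainder is $O(R^{\alpha-9/2})$.

The variance bounds follow from $\mathbb E|\xi|^2\le C/R$ and $\mathbb E(u\cdot\xi)^2=\operatorname{Var}\Gamma\le C/R^2$. □

**Lemma C.2 (Confinement).** *For all $k,\rho>0$,*

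$$\sum_{t\ge0}\mathbb E\big[(1+R_t)^k\,;\ v_t\notin\mathcal I\text{ or }R_t\le\rho\big]<\infty .$$

*Proof.* **Step 1: Two barriers.** By Lemma B.1(2), we can choose $\lambda$ so that $Je^{-\lambda y}\ge c$ on $\{z\le0\}$. Put $\beta_1=0$ and $\beta_2=(1-\kappa)/2$, and define

$$Q_1=R^{1/4}-\lambda y,\qquad Q_2=R^{\kappa/2}\big(z_1+1-\sqrt R\,h\big).$$

Up to a positive constant, $\nabla Q_i=-R^{-\beta_i}(n_{1-\beta_i}+o(1))$. Also $\nabla^2Q_i=O(R^{-1-\beta_i})$. The increments of $Q_i$ are bounded, so Lemma B.1(1) and (4) give

$$\frac{\mathcal Le^{Q_i}}{Je^{Q_i}}\le-cR^{-\beta_i}\varepsilon\sigma+CR^{-2\beta_i}\sigma_-^2.\tag{8}$$

We claim that for large $R$, the left side is at most $-R^{-2}$ on $\{z\le1\}$ when $i=1$, and on $\{z\le z_1+2\}$ when $i=2$. There are four cases.

- If $i=1$ and $\delta\ge-\delta_1$, then $\varepsilon\ge c$. The first term of (8) dominates once $\delta_1$ is small.
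- If $i=1$ and $\delta\le-\delta_1$, then Lemma B.1(5) and the boundedness of the increments make the left side at most $-c$.
- If $i=2$ and $z\le0$, the first term dominates because $\varepsilon\ge c$ and $\beta_2>0$.
- If $i=2$ and $0\le z\le z_1+2$, then $\varepsilon\ge R^{-1+\kappa-o(1)}$. The first term has size at least $R^{-2+3\kappa/2-o(1)}$, and the second is $O(R^{-2+\kappa})$.

Outside its stated range, $e^{Q_i}$ is smaller than every power of $R$, and so is its drift. Furthermore, $Je^{Q_1}\ge ce^{R^{1/4}}$ for $z\le0$, and $Je^{Q_2}\ge ce^{R^{\kappa/2}}$ for $0\le z\le z_1$. Lemma C.1 gives $\mathcal L(1/R)\le-cR^{-4}$ on $\mathcal I$, and $|\mathcal L(1/R)|\le1$ elsewhere for large $R$.

Set $W=e^{Q_1}+e^{Q_2}+1/R$ for $R\ge2$, and $W=1$ otherwise. For a sufficiently large $R_0\ge\rho$, we have shown that

$$\mathcal LW\le-(1+R)^k\,\mathbf 1\{v\notin\mathcal I\}\qquad\text{outside }\mathcal K=\{R\le R_0\}.\tag{9}$$

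**Step 2: Leaving $\mathcal K$.** On $\mathcal K$ we have $W\ge1/R_0$. By optional stopping, a chain started where $W<1/(2R_0)$ avoids $\mathcal K$ forever with probability at least $1/2$. We show that such states can be reached.

Fix $x_0\in G$. Repeatedly sampling $x_0$ performs gradient descent on

$$L(v)=\log\int e^{v\cdot(\Phi(x)-\Phi(x_0))}\,w(dx).$$

This function is convex and has bounded gradient. For every $v^*$, the iterates satisfy

$$|v_{j+1}-v^*|^2\le|v_j-v^*|^2-2\eta\big(L(v_j)-L(v^*)\big)+C\eta^2,$$

so $\inf_jL(v_j)\le L(v^*)+C\eta$. Taking $v^*=sx_0$ with $s\to\infty$ gives $\inf_jL(v_j)=-\infty$.

Now $L\to-\infty$ forces $R\to\infty$. It also forces $u\to x_0$, since near any other direction a fixed open subset of $G$ has $u\cdot\Phi>u\cdot\Phi(x_0)$. Hence $W\to0$ along a subsequence of these iterates.

By continuity, all starting points near the given one and all samples near $x_0$ also lead to $W<1/(2R_0)$. By compactness of $\mathcal K$, this happens from any state of $\mathcal K$ within a bounded number of steps, with probability bounded below. The expected number of visits to $\mathcal K$ is therefore finite. Since $W\ge0$ and $\mathcal LW$ is bounded on $\mathcal K$, summing (9) proves the lemma. □

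In particular, almost surely $R_t\to\infty$ and $v_t\in\mathcal I$ eventually. For a large fixed $\rho$, write

$$\Sigma_T[f]=\sum_{t<T}\mathbb E[f(v_t)\,;\ v_t\in\mathcal I,\ R_t>\rho].$$

For polynomially bounded $f$, the omitted states contribute $O(1)$, whatever the value of $\rho$. Thus if $f\ge0$ and $\Sigma_T[f]=O(\sqrt T)$, then $\Sigma_T[o(1)f]=o(\sqrt T)$.

### C.2 Growth of the Weights

**Lemma C.3 (Cubic Growth).** *We have $\mathbb ER_T^3=O(T)$, and almost surely*

$$R_T^3=\tfrac32\eta^2\sum_{t<T}\tau(u_t)+o(T).$$

*Proof.* Let $F=R^3-R^{11/4}h$. In (7), the terms containing $q$ contribute a nonnegative amount to $\mathcal LR^3$. Their contribution to $\mathcal LF$ is at most $\eta R^{3/2}q\,(CR^{-1/3}-cR^{-1/4})$, which is nonpositive for large $R$. Thus on $\mathcal I$,

$$\mathcal LR^3\ge\tfrac32\eta^2\tau-o(1),\qquad\mathcal LF\le\tfrac32\eta^2\tau+o(1).$$

The second inequality and Lemma C.2 give $\mathbb ER_T^3=O(T)$.

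The martingale increments of $R_t^3$ and $F(v_t)$ then have variance $O(1+\mathbb ER_t^{5/2})=O(t^{5/6})$. Since $\sum t^{5/6-2}<\infty$, both martingales are $o(T)$ almost surely. As $F\sim R^3$, the two drift inequalities give matching lower and upper bounds. □

### C.3 Errors and Boundary Push

Sum (7), first with $g=1$ and then with $g=h$. By Lemma C.3,

$$\Sigma_T[R^{\alpha-3}]+\Sigma_T[R^{\alpha-3/2}q]=O(T^{\alpha/3}),\qquad\alpha\in\{1,\tfrac32,2\}.\tag{10}$$

Define the layer

$$\mathcal Y_T=\{z_1<z\le z_2,\ \ T^{(1-\kappa)/3}\le R\le T^{(1+\kappa)/3}\}.$$

**Lemma C.4 (Errors Occur in a Thin Layer).** *We have*

$$\sum_{t<T}\mathbb E[q(v_t);v_t\notin\mathcal Y_T]=o(\sqrt T),\qquad\sum_{t<T}\mathbb E[\varepsilon(v_t);v_t\notin\mathcal Y_T]=o\big(\sqrt{T/\log T}\big).$$

*Consequently,*

$$\sqrt{\tfrac23\log T}\;\mathbb EM_T=\Sigma_T[q]+o(\sqrt T).\tag{11}$$

*Proof.* By (10) with $\alpha=1$ and $\alpha=2$, values of $R$ outside the stated range contribute $O(T^{1/2-\kappa/6})$ to $\Sigma_T[q]$.

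To handle $z>z_2$, take $F=R^{3/2}(h^+)^{1+\kappa}$. On $\mathcal I$ and for large $R$, we have $h\ge R^{-1/2}$, while a step changes $h$ by $O(1/R)$. So Taylor's formula applies.

The gradient of $F$ is a positive multiple of $n_{3/(2+2\kappa)}$. Its contribution to the drift is nonnegative by Lemma B.1(4). The Hessian is

$$\kappa(1+\kappa)R^{-1/2}h^{\kappa-1}\nabla h\nabla h^\top+O(R^{-1/2}),$$

and the expected third-order remainder is $O(R^{-3}h^{\kappa-2})=o(R^{-3/2}h^{\kappa-1})$. Since $|\nabla h|\ge c$ where $0<h\le\delta_0$, we obtain

$$\mathcal LF\ge R^{-3/2}(ch^{\kappa-1}-C).$$

Summing and using (10) gives $\Sigma_T[R^{-3/2}h^{\kappa-1}]=O(\sqrt T)$.

Where $q>0$ and $z>z_2$, Lemma B.1(2) gives

$$\frac q{R^{-3/2}h^{\kappa-1}}=\varepsilon z^{2-\kappa}R^{1+\kappa/2}\le R^{-\kappa/2+o(1)}.$$

Hence $\Sigma_T[q\mathbf 1\{z>z_2\}]=o(\sqrt T)$, which proves the first claim.

For the second claim, states with $\delta>R^{-1/3}$ have $\varepsilon\le CR^{-2}$ and contribute $O(T^{1/3})$ by (10). On the rest of $\mathcal I$ we have $\varepsilon=q/z$. Apply the two estimates for $q$ above, using $z\ge c\sqrt{\log T}$ when $R$ is in the stated range and $z\ge1$ otherwise.

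Finally, on $\mathcal Y_T$ the ratio $q/\varepsilon=z$ lies between $(1-\kappa)\sqrt{\frac23\log T}$ and $(1+\kappa)\sqrt{\frac23\log T}$. Also $\mathbb EM_T=\sum_{t<T}\mathbb E\varepsilon(v_t)$. The quantity $\Sigma_T[q]$ is $O(\sqrt T)$ and depends on $\kappa$ only through an $O(1)$ term. Letting $\kappa\downarrow0$ gives (11). □

### C.4 Proof of Theorem 3.1

**Part 1** follows from Lemmas C.2, C.3 and B.1(1)–(2).

For the other parts, note that the martingale part of $g(u_t)$, for smooth $g$, eventually has conditional variance at most $C/t$. It is therefore $o(\log T)$ almost surely. We also use

$$\mathcal Ae^{\Lambda f}=e^{\Lambda f}\big(\Lambda^2\nabla f^\top H\nabla f+\Lambda\mathcal Af\big).\tag{12}$$

For large $\Lambda$, this is positive on any given compact set that contains no critical point of $f$.

**Part 2.** All limit points lie in $\bar G$ by Lemma C.2. Let $O\subset G$ be an open ball. Perturb $\delta$ away from $\partial G$ so that it has finitely many critical points in $G$. Since $G$ is connected, a compactly supported diffeomorphism of $G$ moves them into $O$. Call the resulting function $f$, and let $g=e^{\Lambda f}$ with $\Lambda$ large.

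Then $\mathcal Ag>0$ on $\bar G\setminus O$ and $\nabla\delta\cdot\nabla g>0$ on $\partial G$. If $u_t$ eventually avoided $O$, (7) would give $\mathcal Lg\ge c/t$ eventually, and so $g(u_T)\to\infty$. This is impossible because $g$ is bounded. Apply the argument to a countable base of balls.

**Part 3.** The upper bound follows from (10), (11) and Markov's inequality.

For the lower bound, let $f$ be a coordinate of stereographic projection from a point outside $\bar G$. By (12), there is a smooth $g$ on $S$ with $\mathcal Ag\ge1$ on $\bar G$. Then on $\mathcal I$, for large $R$,

$$\mathcal Lg\ge cR^{-3}-CR^{-3/2}q .$$

Sum over $T/K\le t<T$, stopping if $v_t\notin\mathcal I$ or if $ct\le R_t^3\le Ct$ fails. For fixed $K$, the probability of stopping tends to zero. The first term sums to at least $c\log K$, the martingale has variance at most $C\log K$, and $g$ is bounded. For large $K$, Chebyshev's inequality gives

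$$\sum_{T/K\le t<T}R_t^{-3/2}q(v_t)\ge1,\qquad\text{and hence}\qquad\sum_{t<T}q(v_t)\ge c\sqrt{T/K},$$

with probability at least $1-C/\log K-o(1)$.

By Lemma C.4 and Markov's inequality, $\sum_{t<T}\varepsilon(v_t)\ge c_K\sqrt{T/\log T}$ with the same probability bound. Finally, $M_T-\sum_{t<T}\varepsilon(v_t)$ is a martingale with variance at most $\mathbb EM_T=O(\sqrt T)$, so it is negligible. Since $K$ is arbitrary, the lower bound holds in probability, and hence in expectation. □

### C.5 Proof of Theorem 3.2

Now $\tau=m$, $\mathcal A=\Delta$, and $\nabla\delta$ is the inward unit normal on $\partial G$. Lemma C.3 gives $R_t^3\sim c_*t$ with $c_*=\frac32m\eta^2$. Write $b_t=R_t^{-3/2}q(v_t)$. By (7), almost surely

$$\mathcal Lh(v_t)=(\eta+o(1))\,b_t+O(1/t).$$

Since $h$ is bounded, the martingale bounds of Section C.4 show that $\sum_{t\le T}b_t=O(\log T)$ almost surely. They also show that $\sum_{T/K\le t\le KT}b_t$ is bounded in probability for each $K$.

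Let $g$ be a Neumann eigenfunction of $G$, with $-\Delta g=\lambda g$, extended smoothly to $S$. Then $\nabla\delta\cdot\nabla g$ vanishes on $\partial G$, so (7) becomes

$$\mathcal Lg(v_t)=-\frac\lambda{3mt}\,g(u_t)+o(1/t+b_t).\tag{13}$$

We use two standard facts. The Neumann eigenfunctions of a compact smooth domain span a dense subspace of $C(\bar G)$. Also, locally square-integrable martingales started at zero are tight if their predictable quadratic variations are tight with continuous limits (Jacod & Shiryaev, 2003, Theorem VI.4.13).

**Part 1.** Put $t=\lfloor Te^s\rfloor$ with $s$ in a compact interval, and stop as in Section C.4. The martingale part of $g(u_t)$ has vanishing jumps. Its predictable quadratic variation grows by at most $C|s-s'|+o(1)$ between $s'$ and $s$. The accumulated error in (13) tends to zero in probability. So each $g(u_{\lfloor Te^s\rfloor})$ is tight, with continuous limits.

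The eigenfunctions separate the points of the compact set $\bar G$, so the same holds for $u_{\lfloor Te^s\rfloor}$. Let $(Z_s)_{s\in\mathbb R}$ be a subsequential limit. The stopped martingales are bounded in $L^2$, so (13) implies that $g(Z_s)+\frac\lambda{3m}\int^sg(Z_r)\,dr$ is a martingale. Therefore

$$\mathbb E[g(Z_s)\mid Z_{r'},\,r'\le r]=e^{-\lambda(s-r)/(3m)}g(Z_r)\qquad(r\le s).$$

By density, $Z$ is Markov with the semigroup of the stated reflected Brownian motion. Letting $r\to-\infty$ gives $\mathbb Eg(Z_s)=0$ whenever $\lambda>0$. Since $G$ is connected, $Z_s$ is uniform.

**Part 2.** For $\lambda>0$, summing (13) gives $\sum_{t\le T}g(u_t)/t=o(\log T)$ almost surely. By density, the logarithmic averages of the point masses at $u_t$ converge to the uniform distribution. By Lemma B.1(1), we may replace these point masses by $p_{v_t}$.

**Part 3.** Write $\langle g\rangle$ for the uniform average of $g$ over $G$. The variables $R_T^{3/2}/\sqrt T$ are bounded in $L^2$, so for continuous $g$,

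$$\mathbb E[R_T^{3/2}g(u_T)]=\langle g\rangle\sqrt{c_*T}+o(\sqrt T).\tag{14}$$

Lemma C.1 gives $\mathcal LR^{3/2}\ge(c_*/2-o(1))R^{-3/2}$. With (14), this yields

$$\Sigma_T[R^{-3/2}]\le(2+o(1))\sqrt{T/c_*}.$$

For continuous $g\ge0$, part 1 and Fatou's lemma at each time give

$$\Sigma_T[R^{-3/2}g]\ge(2\langle g\rangle-o(1))\sqrt{T/c_*}.$$

Applying this lower bound to $1$, to $g-\min g$ and to $\max g-g$ shows that, for every continuous $g$,

$$\Sigma_T[R^{-3/2}g]=2\langle g\rangle\sqrt{T/c_*}+o(\sqrt T).$$

Now sum (7) with $\alpha=\frac32$ and $g=h$, and use (14):

$$\langle h\rangle\sqrt{c_*T}=\eta\,\Sigma_T[q]+\eta^2\sqrt{T/c_*}\,\Big(\langle\Delta h\rangle+\tfrac{3m}2\langle h\rangle\Big)+o(\sqrt T).$$

The terms in $\langle h\rangle$ cancel. The divergence theorem gives $\langle\Delta h\rangle=-|\partial G|/|G|$. Hence

$$\Sigma_T[q]\sim\frac{|\partial G|}{|G|}\sqrt{\frac{2T}{3m}},$$

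and (11) gives (2). □

### C.6 Proof of Corollary 5.1

The weights $av_T+bv_{t_0}$ have diverging norm and direction $u_T+o(1)$. The peak $u_T$ is asymptotically uniform, and $\partial U$ has zero volume. By Lemma B.1(1), the success probability minus $\mathbf 1\{u_T\in U\}$ therefore tends to zero in probability. This proves part 1.

For part 2, Theorem 3.2(1) shows that the $k$ rollouts converge jointly to $(Z_{-i\log K})_{i<k}$. The Neumann Laplacian of $G$ has a spectral gap, so these become independent uniform points as $K\to\infty$. □

## D ANALYSIS OF GRPO

### D.1 Dynamics Along Mixed Groups

Call a group *mixed* if it contains both correct and incorrect rollouts. Since $0<\varepsilon<1$ at every state, infinitely many groups are mixed. Let $V_n$ be the weights after the $n$-th one.

**Lemma D.1 (Linear Growth).** *Almost surely, $|V_n|=\Theta(n)$ and $\liminf_n\delta(V_n/|V_n|)>0$.*

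*Proof.* Given the number $j$ of correct rollouts, the rollouts are independent draws from $p_v(\cdot\mid G)$ and $p_v(\cdot\mid B)$. The increment (1) therefore has mean $c_jD$, with $c\le c_j\le C$. Its second moment is at most $C\sigma^2$.

Let $Y=y(V_{n+1})-y(V_n)$. By Lemma B.1(4) and Taylor's formula, outside a large ball $\mathcal K$,

$$\mathbb E[Y\mid V_n]\ge c\sigma,\qquad\mathbb E[Y^2\mid V_n]\le C\sigma^2\le C\sigma.\tag{15}$$

As $Y$ is bounded, $e^{-\lambda y(V_n)}$ is a supermartingale outside $\mathcal K$ for small $\lambda$. From a state with large enough $y$, the chain thus avoids $\mathcal K$ forever with probability at least $1/2$.

Consider the event that the chain is outside $\mathcal K$ from some time $n_0$ on. Put $A_n=\sum_{n_0\le i<n}\sigma(V_i)$. Since $|V_i|=O(i)$, we have $A_n\to\infty$. The martingale law of large numbers, applied to $y$ and to the sum of the step lengths, gives

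$$y(V_n)\ge cA_n,\qquad|V_n|\le CA_n\qquad\text{for large }n.\tag{16}$$

It remains to show that this event has probability one. Start the chain from a state $v^\circ$ with large $y$. By (16), for any threshold there is an $n$ and a positive-probability set of sequences of $n$ mixed groups that take $y$ above that threshold.

Given the rollouts, the increment (1) does not depend on $v$. Since $y$ is Lipschitz, the same sequences make $y$ large from every state of $\mathcal K$. Their probability is bounded below, because the policies along these paths have bounded density ratios. From any state of $\mathcal K$, the chain therefore leaves $\mathcal K$ forever within $n$ steps with probability at least $c$. So $\mathcal K$ is visited finitely often.

Now (16) gives $h=y/R\ge c$ eventually. Hence $\sigma\ge c$, $A_n=\Theta(n)$ and $|V_n|=\Theta(n)$. □

### D.2 Proof of Theorem 4.1

**Rates.** Lemmas D.1 and B.1(2) give $-\log\varepsilon(V_n)=\Theta(n)$. The wait at $V_n$ for the next mixed group is geometric, with parameter $\Theta(\varepsilon(V_n))$. By the conditional Borel–Cantelli lemma, it eventually lies between $n^{-2}/\varepsilon(V_n)$ and $n^2/\varepsilon(V_n)$. Thus $\Theta(\log T)$ of the first $T$ groups are mixed.

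Each mixed group contains between $1$ and $N-1$ errors. The probability of seeing an entirely incorrect group while at $V_n$ is $O(\varepsilon(V_n)^{N-1})$. This is summable, so only finitely many such groups occur. We obtain $M_T=\Theta(\log T)$ and $R_T=\Theta(\log T)$. The diversity estimate follows from Lemma B.1(1), and the distance from $B$ is bounded below by Lemma D.1.

**The limit.** Assume unit embeddings and a convex cone over $G$. Let $r=r(u)\le\pi/2$ be the geodesic distance from $u\in G$ to $B$, and let $u^*$ maximize it. Write a nearest point of $B$ as $x=u\cos r-\omega\sin r$, with $\omega$ a unit tangent vector at $u$.

The inward normal to $\partial G$ at $x$ is $\nu=u\sin r+\omega\cos r$. By convexity, $G$ lies in the hemisphere with pole $\nu$. This hemisphere contains the ball of radius $r(u^*)\ge r$ around $u^*$, so $u^*\cdot\nu\ge\sin r$. It follows that $u^*\cdot\omega\ge(1-u^*\cdot u)\sin r$. With $P_u$ the projection onto $u^\perp$, this gives

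$$-u^*\cdot P_ux\ge(1-u^*\cdot u)\sin^2r.\tag{17}$$

By (3), a correct rollout is within $o(1)$ of $u$ in probability, and an incorrect rollout is at distance $r+o(1)$ from $u$ in probability. By compactness, (17) holds for such nearly nearest points up to an error $o(1)$. Therefore

$$u^*\cdot P_uD\ge(1-u^*\cdot u)\sin^2r-o(1).$$

Put $d_n=1-u^*\cdot V_n/|V_n|$. Lemma D.1 now yields

$$d_{n+1}\le d_n-\frac{c\,d_n-o(1)}n+\zeta_{n+1},$$

where the $\zeta_n$ are martingale differences of size $O(1/n)$. Their sum converges almost surely. Since $\sum1/n=\infty$, for every $\gamma>0$ the sequence $d_n$ falls below $\gamma$ infinitely often, and eventually it cannot cross from $\gamma$ to $2\gamma$. Hence $d_n\to0$. This holds for every maximizer $u^*$, so the maximizer is unique. □
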